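# Optimal Online Confidence Bounds for Multinomial Logistic Bandits without Warm-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence ellipsoids for the multinomial logistic (MNL) model that are maintained in one pass over adaptively collected data. Lee and Oh (2025) obtained the radius $\mathcal O(\sqrt{d\log t}+B\sqrt d)$, where $d$ is the dimension and $B$ bounds the norm of the parameter. Their bound requires an update condition, which they enforce by a warm-up whose length can be exponential in $B$. We remove both the condition and the polynomial dependence on $B$. For arbitrary assortments of size at most $K$, our estimator has radius $\mathcal O(\sqrt{d\log(Bt)})$ and uses $\mathcal O(Kd+d^2)$ operations per round. It sets aside at most $\mathcal O(d^2\log^2B)$ observations over an infinite horizon. A lower bound, which also applies to offline estimators, shows that this radius is optimal up to a universal constant. The same recursion gives a second ellipsoid that retains the true Fisher information of every round and has radius $\mathcal O(\sqrt{d\log t}+B\sqrt d)$, again with no condition. As an application, we obtain a constant-time MNL bandit algorithm with regret $\mathcal O\big(d\log(BT)\sqrt{\sum_t\sigma_t^2}\big)$ plus a term bounded independently of $T$ and $K$, where $\sigma_t^2$ is the reward variance in round $t$.

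## 1. Introduction

In a contextual MNL bandit, an agent repeatedly offers at most $K$ out of $N$ items and observes which one, if any, a user selects. The selection probabilities depend on item features through an unknown vector $w^\star\in\mathbb R^d$ of norm at most $B$. Optimistic algorithms rest on a confidence set for $w^\star$. The size of this set governs their regret, and the cost of maintaining it governs their running time.

To our knowledge, the best confidence bound with constant cost per round is the main theorem of Lee and Oh (2025). It assumes that every point of the current search space predicts every offered utility to within $\alpha$. The resulting radius is $\mathcal O((1+\alpha)\sqrt{d\log t}+B\sqrt\lambda)$, with $\lambda$ of order $(1+\alpha)(d+\alpha)$. The theorem can be used in two ways:

- Taking $\alpha=2B$ is always allowed, and gives $\mathcal O(B\sqrt{d\log t}+B^{3/2}\sqrt d+B^2)$.
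- Taking $\alpha=\mathcal O(1)$ gives $\mathcal O(\sqrt{d\log t}+B\sqrt d)$. This requires up to $\tilde{\mathcal O}((B^3d^2+B^4d)/\kappa)$ rounds of forced exploration, where $1/\kappa$ can be of order $K^2e^{3B}$.

Maximum likelihood estimation (MLE) attains the radius $\mathcal O(\sqrt{d\log(Bt)})$, but its cost per round grows with $t$. This leaves two questions:

- *Can a one-pass estimator reach the MLE radius on arbitrary data, with no update condition, and is that radius optimal?*
- *Can a constant-time algorithm match the regret of the MLE-based algorithm at every horizon?*

We answer both affirmatively. In Section 4.1, we compare the user's choice with a choice simulated from a rough estimate. This turns each MNL observation into a binary logistic observation whose logit is the *error* of the rough estimate, rather than a utility of size $B$. In Section 4.2, we use the resulting ellipsoids in an optimistic algorithm. In Section 4.3, we give lower bounds.

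Our contributions, stated for a fixed confidence level, are as follows.

- **A $\mathrm{poly}(B)$-free and $K$-free online confidence bound.** Theorem 4.2(a) gives the radius $\mathcal O(\sqrt{d\log(Bt)})$ for any adaptive sequence of assortments. The number of observations set aside does not depend on $t$, $K$ or $\kappa$.
- **An unconditional bound with the full Fisher information.** Theorem 4.2(b) sets nothing aside and has radius $\mathcal O(\sqrt{d\log t}+B\sqrt d)$. Among bounds that use every round, this improves the leading term by a factor of $B$.
- **MLE-level regret in constant time.** Theorem 4.4 improves on the regret bounds of both algorithms of Lee and Oh (2025), and uses no forced exploration.
- **A matching lower bound.** Theorem 4.6 shows that the radius in Theorem 4.2(a) is optimal jointly in $d$, $B$ and $t$, once $t\gtrsim d^2\log^2B$.

**Table 1.** Confidence bounds at a fixed confidence level, up to constants. The first three rows use Hessians evaluated at the running estimates. The fourth is a likelihood-ratio set. The matrices in the last two rows are compared with the true Fisher information in Theorem 4.2.

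| Estimator | Radius | Rounds set aside | Forced exploration | Cost per update |
|---|---|---|---|---|
| Zhang et al. (2025), $K=1$ | $B\sqrt{d(B^2+\log t)}$ | none | no | $d^3$ |
| Lee and Oh (2025), $\alpha=2B$ | $B\sqrt{d\log t}+B^{3/2}\sqrt d+B^2$ | none | no | $Kd^3$ |
| Lee and Oh (2025), warm-up | $\sqrt{d\log t}+B\sqrt d$ | $\tilde{\mathcal O}((B^3d^2+B^4d)/\kappa)$ | yes | $Kd^3$ |
| MLE (Lee et al., 2024) | $\sqrt{d\log(Bt)}$ | none | no | grows with $t$ |
| **Theorem 4.2(a)** | $\sqrt{d\log(Bt)}$ | $d^2\log^2B$ | no | $Kd+d^2$ |
| **Theorem 4.2(b)** | $\sqrt{d\log t}+B\sqrt d$ | none | no | $Kd+d^2$ |

## 2. Related Work

**Logistic and generalized linear bandits.** Faury et al. (2020) removed $1/\kappa$ from the leading term of the regret. Lee et al. (2024) removed polynomial factors of $B$ by using likelihood-ratio sets. Online estimators based on the online Newton step (Hazan et al., 2007) were developed by Jun et al. (2017), Faury et al. (2022), Zhang and Sugiyama (2023) and Zhang et al. (2025). Kim et al. (2026) extended the last of these to corrupted feedback. The online radii in these works all depend at least polynomially on $B$.

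**MNL bandits.** Our assortment rule follows the optimistic scheme of Agrawal et al. (2019) and Oh and Iyengar (2021). Lee and Oh (2024) obtained nearly minimax regret in constant time. The closest work is Lee and Oh (2025). From it we take the use of a coarse and a fine estimator, which also appears in Faury et al. (2022), and the idea of writing the regret as a covariance. Their coarse estimator must be accurate on every available item. Ours only needs to be accurate on one random pair of outcomes.

**Techniques from other areas.** Conditioning on a sampled set of alternatives goes back to McFadden (1978). Contrasting data with simulated outcomes is the basis of noise-contrastive estimation (Gutmann and Hyvärinen, 2010; Ma and Collins, 2018). Recentring logistic regression at a pilot estimate is the idea of local case-control sampling (Fithian and Hastie, 2014).

Our pilot is an ellipsoid-type method with noisy cuts. Cai et al. (2026) use a self-normalized rank-one update and a trace potential for online inverse optimization, and our pilot uses versions of both. Down-weighting uncertain directions appears in He et al. (2022). Our main lower bound adapts the idea of Lattimore (2023), who showed that adaptive designs force a factor $d\log t$ in continuous-time linear regression.

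## 3. Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|x\|_M=\sqrt{x^\top Mx}$ and $\mu(z)=1/(1+e^{-z})$. The positive semidefinite order is $\succeq$, and $I$ is the identity matrix. Logarithms inside $\mathcal O(\cdot)$ are taken to be at least one.

### 3.1. Problem Setting

In round $t$, item $i\in[N]$ has a feature $x_{ti}\in\mathbb R^d$ and a reward $r_{ti}$. The outside option $0$ has $x_{t0}=0$ and $r_{t0}=0$. An assortment $S_t\in\mathcal S=\{S\subseteq[N]:|S|\le K\}$ is offered, and the user selects $c_t\sim p_t(\cdot\mid S_t,w^\star)$, where
$$p_t(i\mid S,w)=\frac{\exp(x_{ti}^\top w)}{1+\sum_{k\in S}\exp(x_{tk}^\top w)},\qquad i\in S\cup\{0\}.$$
Features, rewards and assortments may depend arbitrarily on the past, including the agent's past random draws. Let $\mathcal F_t$ contain this past together with the features, rewards and assortment of round $t$. We write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$.

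**Assumption 3.1 (Boundedness).** For all $t$ and $i$, $\|x_{ti}\|_2\le1$ and $r_{ti}\in[0,1]$. Moreover, $\|w^\star\|_2\le B$ for a known $B\ge1$.

The loss in round $t$ is $\ell_t(w)=-\log p_t(c_t\mid S_t,w)$. Its Hessian is the covariance matrix of $x_{ti}$ under $i\sim p_t(\cdot\mid S_t,w)$. The true Fisher information before round $t$ is
$$H_t^\star=\sum_{s<t}\nabla^2\ell_s(w^\star).$$

The expected revenue is $R_t(S)=\sum_{i\in S}p_t(i\mid S,w^\star)r_{ti}$, and $R_t^\star=\max_{S\in\mathcal S}R_t(S)$. We define
$$\mathrm{Reg}_T=\sum_{t\le T}\big(R_t^\star-R_t(S_t)\big),\qquad \sigma_t^2=\mathrm{Var}(r_{tc_t}\mid\mathcal F_t).$$

**Definition 3.2.** Let $\kappa$ be the minimum of $p_t(i\mid S,w)p_t(0\mid S,w)$ over $t\le T$, $i\in S\in\mathcal S$ and $\|w\|_2\le B$. Let
$$\kappa_\star=\min_{t\le T,\ i\in[N]}\min\{1,\exp(x_{ti}^\top w^\star)\}.$$

Earlier regret bounds involve $\kappa$, while ours involves $\kappa_\star$. Taking $S=\{i\}$ shows that $\kappa_\star\ge\kappa$. Also $1/\kappa_\star\le e^{\|w^\star\|_2}$ for every $K$.

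## 4. Main Results

### 4.1. Online Confidence Bound without an Update Condition

Fix $\delta\in(0,1)$ and set
$$L=\log(5B),\qquad \zeta=90d+24\log(1/\delta),\qquad n_0=4d\zeta L^2,$$
$$\Lambda_t=d\log\Big(1+\frac{4B^2t}{d^2}\Big),\qquad \beta_t=\sqrt{d+10\Lambda_t+16\log(1/\delta)}.$$
Let $\psi(z)=\bar z-2\tanh(\bar z/2)$, where $\bar z$ is $z$ clipped to $[-1,1]$.

We maintain a *pilot* estimate $u_t$ with matrix $A_t$, and a *main* estimate $w_t$ with matrix $H_t$. Each observation updates one of the two and leaves the other unchanged.

> **Algorithm 1: Paired Online Update**
>
> Initialize $u_1=w_1=0$, $A_1=I/(2B^2)$ and $H_1=(d/B^2)I$. In round $t$, after observing $c_t$:
>
> 1. Draw $j_t\sim p_t(\cdot\mid S_t,u_t)$, independently of $c_t$ given $\mathcal F_t$. Set $\phi_t=x_{tc_t}-x_{tj_t}$ and $a_t=\|\phi_t\|_{A_t^{-1}}$.
> 2. **Pilot round ($a_t>1$).** Set $g_t=\phi_t/a_t$, $\omega_t=\max\{a_t^2/(8B^2),\,1/L\}$ and $\gamma_t=\omega_t/\zeta$. Update
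> $$A_{t+1}=A_t+\gamma_tg_tg_t^\top,\qquad u_{t+1}=u_t+3\gamma_tA_{t+1}^{-1}g_t.$$
> 3. **Main round ($a_t\le1$).** Set $\hat D_t=\phi_t^\top(w_t-u_t)$. Update
> $$H_{t+1}=H_t+\phi_t\phi_t^\top,\qquad w_{t+1}=w_t+\big(2-\hat D_t+\psi(\hat D_t)\big)H_{t+1}^{-1}\phi_t.$$

We also combine the two estimates:
$$\bar H_t=H_t+8B^2\zeta A_t,\qquad \bar w_t=\bar H_t^{-1}\big(H_tw_t+8B^2\zeta A_tu_t\big).$$

**Remark 4.1 (Computational cost).** Drawing $j_t$ takes $\mathcal O(Kd)$ operations. Every matrix changes by a rank-one term, so the inverses can be maintained by the Sherman–Morrison formula. A round therefore costs $\mathcal O(Kd+d^2)$ real operations, and the state consists of $\mathcal O(d^2)$ numbers. No projection is needed.

The following is our main result. Its proof is in Appendix B.

**Theorem 4.2 (Unconditional online confidence bound).** *Run Algorithm 1 on any adaptive sequence of assortments under Assumption 3.1. There are never more than $n_0$ pilot rounds. With probability at least $1-3\delta$, the following statements hold for all $t\ge1$.*

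*(a) The main estimate satisfies*
$$\|w_t-w^\star\|_{H_t}\le\beta_t=\mathcal O\Big(\sqrt{d\log(2+B^2t/d^2)+\log(1/\delta)}\Big),\qquad H_t\succeq\tfrac12H_t^\star-5n_0I.$$

*(b) The combined estimate satisfies*
$$\|\bar w_t-w^\star\|_{\bar H_t}\le\sqrt{\beta_t^2+8B^2\zeta}=\mathcal O\Big(\sqrt{d\log t}+B\sqrt{d+\log(1/\delta)}\Big),\qquad \bar H_t\succeq\tfrac12H_t^\star+3\zeta I.$$

**Discussion of Theorem 4.2.** A radius is meaningful only together with its matrix, so each part also bounds the matrix from below.

Part (a) attains the MLE radius with an ellipsoid that the agent can compute. The dependence of the radius on $B$ disappears once $t\ge B$. The bound of Lee and Oh (2025) needs $t$ of order $e^{B^2}$ for this.

Part (b) allows a direct comparison of norms. When the update condition holds with constant $\alpha$, the matrix of Lee and Oh is at most a constant multiple of $H_t^\star+dI$, and hence of $\bar H_t$. For fixed $\delta$, part (b) thus gives their conditional rate, in a norm at least as strong, with no condition. The term $B\sqrt{\log(1/\delta)}$ is unavoidable once the condition is dropped, by Theorem 4.6(b).

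**Proof sketch of Theorem 4.2.** Let $D_t=\phi_t^\top(w^\star-u_t)$.

**1) Reduction to a centred binary observation.** Exchanging the real and the simulated choice multiplies the probability of the pair by $e^{-D_t}$, because the normalizing constants cancel. Given the unordered pair, its order is therefore a logistic observation whose logit is the pilot's error. In addition, $\mathbb E_t[\phi_t\phi_t^\top]\succeq\nabla^2\ell_t(w^\star)$, however inaccurate the pilot is.

**2) Finitely many pilot rounds.** Each pilot round multiplies $\det A_t$ by $1+\gamma_t$, while the trace grows only additively. This bounds the number of pilot rounds deterministically. An uncertain item that neither choice selects triggers no update, which is why $\kappa$ does not appear. A supermartingale argument then gives $\|u_t-w^\star\|_{A_t}\le1$ for all $t$.

**3) Constant curvature in main rounds.** If $a_t\le1$, then $|D_t|\le1$. The logistic link is nearly linear on this range. The main update is recursive least squares, with $\psi$ correcting for the remaining nonlinearity.

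**Remark 4.3 (Other models).** The proof uses the model only through Lemma A.1 and the bound $\|\phi_t\|_2\le2$. Both hold whenever the feature $x$ of the outcome has density proportional to $e^{x^\top w^\star}$ with respect to a known finite measure on the unit ball. This includes bounded canonical generalized linear models and MNL transition models. One sample per round from the fitted model is all that is needed.

### 4.2. Optimistic Assortment Selection without Warm-Up

Each of the two ellipsoids gives an upper bound on every utility. We use the smaller one:
$$U_{ti}=\min\Big\{x_{ti}^\top w_t+\beta_t\|x_{ti}\|_{H_t^{-1}},\ \ x_{ti}^\top u_t+\|x_{ti}\|_{A_t^{-1}}\Big\}.$$

> **Algorithm 2: Paired OFU-MNL**
>
> In round $t$, offer an assortment $S_t\in\mathcal S$ that maximizes
> $$\tilde R_t(S)=\frac{\sum_{i\in S}e^{U_{ti}}r_{ti}}{1+\sum_{i\in S}e^{U_{ti}}}.$$
> Observe $c_t$ and perform one step of Algorithm 1.

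Computing the indices costs $\mathcal O(Nd^2)$. The maximization is a static MNL assortment problem, which is solvable in $\mathrm{poly}(N)$ time (Rusmevichientong et al., 2010). The cost per round is therefore independent of $t$.

**Theorem 4.4 (Variance-dependent regret).** *Under Assumption 3.1, with probability at least $1-4\delta$, Algorithm 2 satisfies, for all $T\ge1$,*
$$\mathrm{Reg}_T\le108\,\beta_T\sqrt{(\Lambda_T+1)\sum_{t=1}^T\sigma_t^2}+\frac{216\,n_0}{\kappa_\star}.$$

The proof is in Appendix C.

**Discussion of Theorem 4.4.** Table 2 compares this bound with the two bounds of Lee and Oh (2025). Our leading term equals that of their MLE-based algorithm. Our additive term has no polynomial factor of $B$, has no factor of $\log T$, and replaces $\kappa$ by $\kappa_\star$. It is $\mathcal O(d^2\log^2B)$ whenever the true utilities are bounded below by a constant, even if $K$ and the largest utilities are huge.

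**Table 2.** Regret bounds at a fixed confidence level, up to constants.

| Algorithm | Factor multiplying $\sqrt{\sum_t\sigma_t^2}$ | Additive term | Cost per round in $t$ |
|---|---|---|---|
| Lee and Oh (2025), online | $d\log T+Bd\sqrt{\log T}$ | $(B^3d^2\log^2T+B^4d\log T)/\kappa$ | $\mathcal O(1)$ |
| Lee and Oh (2025), MLE | $d\log(BT)$ | $d^2\log^2(BT)/\kappa$ | $\mathcal O(t)$ |
| **Algorithm 2** | $d\log(BT)$ | $d^2\log^2(B)/\kappa_\star$ | $\mathcal O(1)$ |

The bound can also be expressed through the optimal revenues alone, for arbitrary rewards.

**Corollary 4.5.** *For fixed $\delta$, on the event of Theorem 4.4,*
$$\mathrm{Reg}_T=\mathcal O\bigg(d\log(BT)\sqrt{\sum_{t\le T}R_t^\star(1-R_t^\star)}+d^2\log^2(BT)+\frac{d^2\log^2B}{\kappa_\star}\bigg).$$

When all rewards equal one, $R_t^\star(1-R_t^\star)$ is the instance-dependent curvature used by Lee and Oh (2025).

### 4.3. Lower Bounds

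The lower bounds already hold for $N=K=1$. A *design* chooses the feature of each round from the unit ball, as a function of past choices. A *procedure* is any map, possibly randomized, from the first $t$ observations to a centre $\hat w$ and a matrix $H\succeq0$. Its time and memory are unrestricted.

**Theorem 4.6 (Lower bounds on the radius).**

*(a) Let $t\ge d\ge2$ and $m\ge0$. Suppose that a procedure has the following two properties under every design.*

- *(i) For every $\|w^\star\|_2\le B$, we have $\|\hat w-w^\star\|_H\le\beta$ with probability at least $7/8$.*
- *(ii) If $w^\star=0$, then with probability at least $3/4$ there is a set $J\subseteq[t]$ with $|J|\ge t/4$ and $H\succeq\sum_{s\in J}\nabla^2\ell_s(0)-mI$.*

*Then, for every $b\in(0,B]$,*
$$4\beta^2+mb^2\ge2^{-20}\,d\log(1+b^2t/d^2).$$

*(b) Let $\delta\le1/8$ and $t\ge n:=\lfloor\log_2(1/(4\delta))\rfloor$. Suppose that, for every design and every $\|w^\star\|_2\le B$, the inequalities $\|\hat w-w^\star\|_H\le\beta$ and $H\succeq\frac12H^\star_{t+1}$ hold together with probability at least $1-\delta$. Then $\beta^2\ge B^2n/32$.*

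The proof is in Appendix D.

**Discussion of Theorem 4.6.** Property (ii) asks the procedure to keep the information of a quarter of the rounds, which it may select in hindsight. For $\delta=1/24$ and $t\ge8n_0$, the pair $(w_{t+1},H_{t+1})$ satisfies (i) and (ii) with $m=0$ (Appendix D.3). In this range, the optimal radius for such procedures is therefore
$$\Theta\Big(\sqrt{d\log(1+B^2t/d^2)}\Big),$$
and one pass suffices to attain it. Taking $b=\min\{B,m^{-1/2}\}$ shows that $\sqrt{d\log t}$ remains necessary for large $t$ under any fixed loss $mI$.

Part (b) explains why Theorem 4.2 has two parts. An ellipsoid that keeps the Fisher information of every round must have radius $\Omega(B)$. Some loss of information is thus necessary for a $\mathrm{poly}(B)$-free radius.

## 5. Conclusion

Pairing each observed choice with a simulated one gives a one-pass MNL confidence ellipsoid of optimal radius, with no update condition. It also gives a constant-time bandit algorithm whose regret bound improves on that of the MLE-based algorithm.

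Two points remain unsettled. For ellipsoids that keep all the information, the $t$-independent part of the radius lies between $B$ and $B\sqrt d$. We also do not claim that the additive regret term is optimal. Our results are theoretical, and the numerical constants have not been optimized.

## References

- Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. (2019). MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*.
- Cai, Y., Gupta, A., Gupta, V., Guruganesh, G., Jiang, Y., Liaw, C., Mehta, A., Paes Leme, R., Velegkas, G., and Wang, D. (2026). Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440.
- Faury, L., Abeille, M., Calauzènes, C., and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- Faury, L., Abeille, M., Jun, K.-S., and Calauzènes, C. (2022). Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.
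- Fithian, W. and Hastie, T. (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. *Annals of Statistics*.
- Gutmann, M. and Hyvärinen, A. (2010). Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. *AISTATS*.
- Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- He, J., Zhou, D., Zhang, T., and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Jun, K.-S., Bhargava, A., Nowak, R., and Willett, R. (2017). Scalable generalized linear bandits: Online computation and hashing. *NeurIPS*.
- Kim, S., Lee, Junghyun, and Yun, S.-Y. (2026). A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
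- Lee, Joongkyu and Oh, M. (2024). Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*.
- Lee, Joongkyu and Oh, M. (2025). Improved online confidence bounds for multinomial logistic bandits. *ICML*. arXiv:2502.10020.
- Lee, Junghyun, Yun, S.-Y., and Jun, K.-S. (2024). A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*.
- Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*.
- McFadden, D. (1978). Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*.
- Oh, M. and Iyengar, G. (2021). Multinomial logit contextual bandits: Provable optimality and practicality. *AAAI*.
- Rusmevichientong, P., Shen, Z.-J. M., and Shmoys, D. (2010). Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*.
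- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Zhang, Y.-J. and Sugiyama, M. (2023). Online (multinomial) logistic bandit: Improved regret and constant computation cost. *NeurIPS*.
- Zhang, Y.-J., Xu, S.-A., Zhao, P., and Sugiyama, M. (2025). Generalized linear bandits: Almost optimal regret with one-pass update. *NeurIPS*. arXiv:2507.11847.

# Appendix

## A. Properties of the Paired Difference

Recall that $\phi_t=x_{tc_t}-x_{tj_t}$ and $D_t=\phi_t^\top(w^\star-u_t)$. Note that $\|\phi_t\|_2\le2$ and $\mu(z)-\mu(-z)=\tanh(z/2)$.

**Lemma A.1.** *For every function $h:\mathbb R^d\to\mathbb R$ determined by $\mathcal F_t$,*
$$\mathbb E_t[h(\phi_t)]=\mathbb E_t\big[\mu(D_t)h(\phi_t)+\mu(-D_t)h(-\phi_t)\big].\tag{A.1}$$
*Moreover, $\mathbb E_t[\phi_t\phi_t^\top]\succeq\nabla^2\ell_t(w^\star)$.*

*Proof.* For $i,k\in S_t\cup\{0\}$, let
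$$P(i,k)=p_t(i\mid S_t,w^\star)\,p_t(k\mid S_t,u_t),\qquad D_{ik}=(x_{ti}-x_{tk})^\top(w^\star-u_t).$$
The normalizing constants cancel in the ratio $P(i,k)/P(k,i)=e^{D_{ik}}$. Since $e^z\mu(-z)=\mu(z)$ and $D_{ki}=-D_{ik}$,
$$P(i,k)\,\mu(-D_{ik})=P(k,i)\,\mu(-D_{ki}).$$
Exchanging $i$ and $k$ in the sum therefore gives $\mathbb E_t[\mu(-D_t)h(-\phi_t)]=\mathbb E_t[\mu(-D_t)h(\phi_t)]$. Adding $\mathbb E_t[\mu(D_t)h(\phi_t)]$ to both sides proves (A.1).

By conditional independence, $\phi_t$ has covariance $\nabla^2\ell_t(w^\star)+\nabla^2\ell_t(u_t)$. Its second moment dominates its covariance, which proves the second claim. ∎

## B. Proof of Theorem 4.2

### B.1. Main Proof of Theorem 4.2

We use three lemmas, which are proved in Appendix B.2.

**Lemma B.1 (Pilot budget).** *On every trajectory, all pilot rounds have $\omega_s\le1$, there are at most $n_0$ of them, and*
$$\sum_{s\ \mathrm{pilot}}\frac{\gamma_s^2}{1+\gamma_s}\le\frac{5d}{\zeta}.$$

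**Lemma B.2 (Pilot ellipsoid).** *With probability at least $1-\delta$, $\|u_t-w^\star\|_{A_t}\le1$ for all $t$.*

**Lemma B.3 (Main ellipsoid).** *With probability at least $1-2\delta$, the conclusion of Lemma B.2 holds and $\|w_t-w^\star\|_{H_t}\le\beta_t$ for all $t$.*

*Proof of Theorem 4.2.* Apply Lemma B.6 to $Z_s=\phi_s\phi_s^\top/4$. By Lemma A.1 and $4\log(d/\delta)\le\zeta$, with probability at least $1-\delta$,
$$\sum_{s<t}\phi_s\phi_s^\top\succeq\tfrac12H_t^\star-\zeta I\qquad\text{for all }t.\tag{B.1}$$
We work on the intersection of this event with that of Lemma B.3.

For part (a), the radius is given by Lemma B.3. By Lemma B.1, pilot rounds contribute at most $4n_0I$ to the left side of (B.1). All other terms are included in $H_t$. Since $\zeta\le n_0$, we obtain $H_t\succeq\frac12H_t^\star-5n_0I$.

For part (b), the inequality $\omega_s\ge a_s^2/(8B^2)$ gives
$$8B^2\zeta A_t=4\zeta I+\sum_{s<t,\ \mathrm{pilot}}\frac{8B^2\omega_s}{a_s^2}\phi_s\phi_s^\top\succeq4\zeta I+\sum_{s<t,\ \mathrm{pilot}}\phi_s\phi_s^\top.$$
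Adding $H_t$ and using (B.1) yields $\bar H_t\succeq\frac12H_t^\star+3\zeta I$.

Finally, $\bar w_t$ minimizes the nonnegative quadratic
$$Q(w)=\|w-w_t\|_{H_t}^2+8B^2\zeta\|w-u_t\|_{A_t}^2.$$
Hence $\|\bar w_t-w^\star\|_{\bar H_t}^2=Q(w^\star)-Q(\bar w_t)\le\beta_t^2+8B^2\zeta$. ∎

### B.2. Proofs of Lemmas for Theorem 4.2

Both updates have the form $M'=M+\gamma gg^\top$ and $v'=v+r(M')^{-1}g$. With $z=g^\top(w^\star-v)$, expanding the square gives
$$\|v'-w^\star\|_{M'}^2=\|v-w^\star\|_M^2+\gamma z^2-2rz+r^2\|g\|_{(M')^{-1}}^2.\tag{B.2}$$

#### B.2.1. Proof of Lemma B.1

Since $A_s\succeq I/(2B^2)$, we have $a_s^2\le8B^2$. Also $L>1$. Thus $\omega_s\le1$ and $\gamma_s\le1/90$.

Fix a finite horizon $t$. All sums below run over the pilot rounds up to $t$. In each such round, $\|g_s\|_{A_s^{-1}}=1$ and $\|g_s\|_2\le2/a_s\le2$. So the determinant of $A_s$ is multiplied by $1+\gamma_s$, and its trace increases by at most $4\gamma_s$.

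Let $y=\frac1d\sum_s\gamma_s$. Using $\log(1+\gamma_s)\ge0.9\gamma_s$ and $\det A\le(\operatorname{tr}A/d)^d$,
$$0.9y\le\frac1d\log\frac{\det A_{t+1}}{\det A_1}\le\log(1+8B^2y)\le\log\big(25B^2(1+0.4y)\big)\le2L+0.4y.$$
Therefore $\sum_s\gamma_s\le4dL$. Each $\gamma_s$ is at least $1/(\zeta L)$, so there are at most $4d\zeta L^2=n_0$ pilot rounds.

Next, $1=g_s^\top A_s^{-1}g_s\le(2/a_s)\|A_s^{-1}g_s\|_2$. The Sherman–Morrison formula gives
$$\operatorname{tr}A_s^{-1}-\operatorname{tr}A_{s+1}^{-1}=\frac{\gamma_s}{1+\gamma_s}\|A_s^{-1}g_s\|_2^2\ge\frac{\gamma_s}{1+\gamma_s}\cdot\frac{a_s^2}{4}.$$
These decrements sum to at most $\operatorname{tr}A_1^{-1}=2B^2d$. Consequently,
$$\sum_s\frac{\gamma_s^2}{1+\gamma_s}\le\frac1\zeta\sum_s\frac{\gamma_s}{1+\gamma_s}\Big(\frac{a_s^2}{8B^2}+\frac1L\Big)\le\frac{d+4d}{\zeta}.$$
Neither bound depends on $t$. ∎

#### B.2.2. Proof of Lemma B.2

Let $\Phi_t=\|u_t-w^\star\|_{A_t}^2$, so that $\Phi_1\le1/2$. In a pilot round, put $z_t=D_t/a_t$. By (B.2),
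$$\Phi_{t+1}=\Phi_t+\gamma_t(z_t^2-6z_t)+\frac{9\gamma_t^2}{1+\gamma_t}.\tag{B.3}$$

Define $X_t=\omega_t(z_t^2-6z_t)/12$ if $a_t>1$ and $\Phi_t\le1$, and $X_t=0$ otherwise. We claim that $\mathbb E_te^{X_t}\le1$.

The variable $\Phi_t$ is $\mathcal F_t$-measurable. Replacing $\phi_t$ by $-\phi_t$ preserves $a_t$ and $\omega_t$ and negates $z_t$. By (A.1), it suffices to show that, whenever $a_t>1$ and $\Phi_t\le1$,
$$\mu(D)\big(e^{z^2/12-z/2}\big)^{\omega}+\mu(-D)\big(e^{z^2/12+z/2}\big)^{\omega}\le1,\tag{B.4}$$
where we omit the index $t$.

Since $y\mapsto y^\omega$ is concave for $\omega\le1$, Jensen's inequality reduces (B.4) to the case $\omega=1$. By Cauchy–Schwarz, $|z|\le\sqrt{\Phi_t}\le1$. Moreover, $D=az$ has the same sign as $z$, and $|D|\ge|z|$. For $\omega=1$, the left side of (B.4) is therefore
$$e^{z^2/12}\Big(\cosh\frac z2-\tanh\frac D2\sinh\frac z2\Big)\le e^{z^2/12}\Big(\cosh\frac z2-\tanh\frac z2\sinh\frac z2\Big)=\frac{e^{z^2/12}}{\cosh(z/2)}.$$
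This is at most one, because $e^{z^2/12}\le1+z^2/8\le\cosh(z/2)$ for $|z|\le1$. The claim follows.

By Lemma B.4, with probability at least $1-\delta$, we have $\sum_{s\le t}X_s\le\log(1/\delta)$ for all $t$. On this event, suppose that $\Phi_s\le1$ for all $s\le t$. Summing (B.3) and applying Lemma B.1 gives
$$\Phi_{t+1}\le\frac12+\frac{12\log(1/\delta)+45d}{\zeta}=1.$$
Induction on $t$ completes the proof. ∎

#### B.2.3. Proof of Lemma B.3

On $(-1,1)$, we have $\psi'(z)=\tanh^2(z/2)\le z^2/4$. Hence $\psi$ is $\frac14$-Lipschitz on $\mathbb R$, and $|\psi|\le1/12$.

Let $\Psi_t=\|w_t-w^\star\|_{H_t}^2$, so that $\Psi_1\le d$. In a main round, define
$$e_t=\phi_t^\top(w^\star-w_t)=D_t-\hat D_t,\qquad \rho_t=\|\phi_t\|_{H_{t+1}^{-1}}^2\in[0,1),$$
$$\eta_t=2-D_t+\psi(\hat D_t),\qquad \xi_t=2-2\tanh(D_t/2).$$
The scalar in the main update equals $e_t+\eta_t$. By (B.2),
$$\Psi_{t+1}-\Psi_t=e_t^2-2e_t(e_t+\eta_t)+\rho_t(e_t+\eta_t)^2=-(1-\rho_t)(e_t^2+2e_t\eta_t)+\rho_t\eta_t^2.$$

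On the event of Lemma B.2, $|D_t|\le a_t\le1$. Hence $\eta_t^2\le(3+\frac1{12})^2\le10$. Also $\psi(D_t)=D_t-2\tanh(D_t/2)$, so
$$|\eta_t-\xi_t|=|\psi(\hat D_t)-\psi(D_t)|\le|e_t|/4.$$
On that event, it follows that
$$\Psi_{t+1}-\Psi_t\le16Y_t+10\rho_t,\qquad\text{where }Y_t=-\frac{1-\rho_t}{16}\Big(\frac{e_t^2}{2}+2e_t\xi_t\Big).\tag{B.5}$$

We define $Y_t$ by this formula in every main round, whether or not the event holds, and set $Y_t=0$ in pilot rounds. We claim that $\mathbb E_t\exp(Y_t)\le1$.

Replace $\phi_t$ by $\epsilon\phi_t$, where $\epsilon\in\{-1,1\}$. This preserves $a_t$ and $\rho_t$, and in a main round it turns $Y_t$ into
$$-\frac{(1-\rho_t)e_t^2}{32}-\frac{(1-\rho_t)e_t}{4}\Big(\epsilon-\tanh\frac{D_t}{2}\Big).$$
Identity (A.1) lets us average over $\epsilon$ with probabilities $\mu(\epsilon D_t)$. Under these probabilities, $\epsilon$ has mean $\tanh(D_t/2)$. By Hoeffding's lemma, the average of the exponential is at most
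$$\exp\Big(-\frac{(1-\rho_t)e_t^2}{32}+\frac{(1-\rho_t)^2e_t^2}{32}\Big)\le1.$$
This proves the claim.

By Lemma B.4, with probability at least $1-\delta$, $\sum_{s<t}Y_s\le\log(1/\delta)$ for all $t$. We intersect this event with that of Lemma B.2, sum (B.5), and apply Lemma B.5. This gives
$$\Psi_t\le d+16\log(1/\delta)+10\Lambda_t=\beta_t^2.\qquad∎$$

### B.3. Technical Lemmas

Ville's inequality states that a nonnegative supermartingale with initial value $M_0$ exceeds $M_0/\delta$ at some time with probability at most $\delta$. Applying it to $\exp(\sum_{s\le t}X_s)$ gives the first lemma.

**Lemma B.4.** *Let $X_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E_te^{X_t}\le1$. With probability at least $1-\delta$, $\sum_{s\le t}X_s\le\log(1/\delta)$ for all $t$.*

**Lemma B.5 (Elliptical potential).** *With sums over the main rounds up to $t$,*
$$\sum_s\|\phi_s\|_{H_{s+1}^{-1}}^2\le\Lambda_t,\qquad \sum_s\min\{1,\|\phi_s\|_{H_s^{-1}}^2\}\le2\Lambda_t.$$

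*Proof.* Let $y_s=\|\phi_s\|_{H_s^{-1}}^2$. Since $\operatorname{tr}H_{t+1}\le d^2/B^2+4t$,
$$\sum_s\log(1+y_s)=\log\frac{\det H_{t+1}}{\det H_1}\le\Lambda_t.$$
Now use $\|\phi_s\|_{H_{s+1}^{-1}}^2=y_s/(1+y_s)\le\log(1+y_s)$ and $\min\{1,y_s\}\le2\log(1+y_s)$. ∎

**Lemma B.6 (Matrix Chernoff bound).** *Let $Z_t$ be $\mathcal F_{t+1}$-measurable symmetric $k\times k$ matrices with $0\preceq Z_t\preceq I$. With probability at least $1-\delta$, for all $t$,*
$$\sum_{s\le t}Z_s\succeq\frac12\sum_{s\le t}\mathbb E_sZ_s-\log(k/\delta)I.$$

*Proof.* Corollary 3.3 of Tropp (2012) states that
$$\mathbb E\operatorname{tr}\exp(M+X)\le\operatorname{tr}\exp(M+\log\mathbb Ee^X)$$
for a fixed symmetric matrix $M$ and a random symmetric matrix $X$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$\log\mathbb E_te^{-Z_t}\preceq\mathbb E_te^{-Z_t}-I\preceq-\tfrac12\mathbb E_tZ_t.$$
The trace exponential is monotone. Hence $\operatorname{tr}\exp\big(\sum_{s\le t}(\frac12\mathbb E_sZ_s-Z_s)\big)$ is a nonnegative supermartingale with initial value $k$. By Ville's inequality, with probability at least $1-\delta$, the largest eigenvalue of the exponent never exceeds $\log(k/\delta)$. ∎

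## C. Proof of Theorem 4.4

Within a fixed round, we abbreviate
$$p_i=p_t(i\mid S_t,w^\star),\quad r_i=r_{ti},\quad R=R_t(S_t),\quad \tilde R=\tilde R_t(S_t),\quad \Delta_i=U_{ti}-x_{ti}^\top w^\star.$$
The first two claims of the next lemma are standard. Its exact identity lets us avoid a second-order Taylor expansion.

**Lemma C.1.** *Suppose that $\Delta_i\ge0$ for all $i\in[N]$. Then $R_t^\star\le\tilde R$, and $r_i\ge\tilde R$ for all $i\in S_t$. Moreover,*
$$\tilde R-R=\sum_{i\in S_t}p_i(e^{\Delta_i}-1)(r_i-\tilde R)\le p_0.$$

### C.1. Main Proof of Theorem 4.4

Define
$$q_t=\Pr(a_t>1\mid\mathcal F_t),\qquad G_t=\min\{1,\beta_t^2\|\phi_t\|_{H_t^{-1}}^2\}\,\mathbf 1\{a_t\le1\}.$$
Consider a round in which $\|u_t-w^\star\|_{A_t}\le1$ and $\|w_t-w^\star\|_{H_t}\le\beta_t$. This is an $\mathcal F_t$-measurable condition, and it implies
$$0\le\Delta_i\le2\min\big\{\beta_t\|x_{ti}\|_{H_t^{-1}},\ \|x_{ti}\|_{A_t^{-1}}\big\}.\tag{C.1}$$
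We show that in such a round
$$R_t^\star-R\le54\,\sigma_t\sqrt{\mathbb E_tG_t}+\frac{54\,q_t}{\kappa_\star}.\tag{C.2}$$

**Case 1: some $i\in S_t$ has $\|x_{ti}\|_{A_t^{-1}}>2$.** By the triangle inequality, every $j$ satisfies $\|x_{ti}-x_{tj}\|_{A_t^{-1}}>1$ or $\|x_{t0}-x_{tj}\|_{A_t^{-1}}>1$. So, whatever the value of $j_t$, at least one of the choices $c_t=i$ and $c_t=0$ causes a pilot round. By conditional independence,
$$q_t\ge\min\{p_i,p_0\}=p_0\min\{1,e^{x_{ti}^\top w^\star}\}\ge\kappa_\star p_0.$$
Lemma C.1 then gives $R_t^\star-R\le p_0\le q_t/\kappa_\star$.

**Case 2: every $i\in S_t$ has $\|x_{ti}\|_{A_t^{-1}}\le2$.** Let $f_i=\min\{1,\frac12\beta_t\|x_{ti}\|_{H_t^{-1}}\}$, so that $f_0=0$. By (C.1), $\Delta_i\le4f_i$ for $i\in S_t$. By convexity,
$$e^{\Delta_i}-1\le(e^4-1)f_i\le54f_i.$$
Lemma C.1 also gives $0\le r_i-\tilde R\le r_i-R$ for $i\in S_t$. Hence
$$R_t^\star-R\le54\,\mathbb E_t\big[f_{c_t}(r_{c_t}-R)\big]=54\,\mathbb E_t\big[(f_{c_t}-f_{j_t})(r_{c_t}-R)\big].$$
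The equality holds because $r_{c_t}-R$ has conditional mean zero and is conditionally independent of $j_t$.

On $\{a_t>1\}$, the product inside the expectation is at most one. On $\{a_t\le1\}$, the triangle inequality gives $(f_{c_t}-f_{j_t})^2\le G_t$. By Cauchy–Schwarz, the expectation is at most $q_t+\sigma_t\sqrt{\mathbb E_tG_t}$. Since $\kappa_\star\le1$, this proves (C.2).

It remains to sum over rounds. By Lemma B.3, (C.2) holds in all rounds with probability at least $1-2\delta$. By Lemma B.1, there are at most $n_0$ pilot rounds. By Lemma B.5 and $1\le\beta_t\le\beta_T$, we have $\sum_{t\le T}G_t\le2\beta_T^2\Lambda_T$.

We apply Lemma B.6 with $k=1$, once to $\mathbf 1\{a_t>1\}$ and once to $G_t$. With probability at least $1-2\delta$, for all $T$,
$$\sum_{t\le T}q_t\le2n_0+2\log(1/\delta)\le4n_0,$$
$$\sum_{t\le T}\mathbb E_tG_t\le4\beta_T^2\Lambda_T+2\log(1/\delta)\le4\beta_T^2(\Lambda_T+1).$$
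Summing (C.2) and applying Cauchy–Schwarz proves the theorem. ∎

### C.2. Proof of Lemma C.1

Let $v_i=e^{x_{ti}^\top w^\star}$ and $\tilde v_i=v_ie^{\Delta_i}\ge v_i$. The optimality of $S_t$ means that
$$\sum_{i\in S}\tilde v_i(r_i-\tilde R)\le\tilde R\quad\text{for all }S\in\mathcal S,\qquad\text{with equality for }S=S_t.\tag{C.3}$$
Comparing $S_t$ with $S_t\setminus\{i\}$ gives $r_i\ge\tilde R$ for every $i\in S_t$.

For any $S\in\mathcal S$, applying (C.3) to a subset of $S$ gives
$$\sum_{i\in S}v_i(r_i-\tilde R)\le\sum_{i\in S:\,r_i\ge\tilde R}\tilde v_i(r_i-\tilde R)\le\tilde R.$$
This is equivalent to $R_t(S)\le\tilde R$, so $R_t^\star\le\tilde R$.

Finally, the choice probabilities sum to one, so
$$\tilde R-R=p_0\tilde R-\sum_{i\in S_t}p_i(r_i-\tilde R)\le p_0.$$
The equality case of (C.3) and $p_0v_i=p_i$ give $p_0\tilde R=\sum_{i\in S_t}p_ie^{\Delta_i}(r_i-\tilde R)$. Substituting this proves the identity. ∎

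### C.3. Proof of Corollary 4.5

Rewards lie in $[0,1]$, so
$$\sigma_t^2\le R(1-R)\le R_t^\star(1-R_t^\star)+(R_t^\star-R).$$
Let $V=\sum_{t\le T}R_t^\star(1-R_t^\star)$ and $C=108\beta_T\sqrt{\Lambda_T+1}$. Theorem 4.4 gives
$$\mathrm{Reg}_T\le C\sqrt V+C\sqrt{\mathrm{Reg}_T}+216n_0/\kappa_\star.$$
Since $C\sqrt{\mathrm{Reg}_T}\le(C^2+\mathrm{Reg}_T)/2$, we obtain $\mathrm{Reg}_T\le2C\sqrt V+C^2+432n_0/\kappa_\star$. ∎

## D. Proof of Theorem 4.6

Write $x_s$ for the feature in round $s$ and $y_s\in\{0,1\}$ for the purchase indicator. Then $y_s$ has conditional mean $\mu(x_s^\top w^\star)$, and $\nabla^2\ell_s(0)=x_sx_s^\top/4$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

### D.1. Proof of Part (a)

We construct a random parameter $W$ and a design under which the data have exactly the same law as under $w^\star=0$. We then show that $W$ is nevertheless far from $0$ in the norm of $H$.

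**The prior and the scales.** Set
$$h=\frac b{\sqrt d},\qquad k=\Big\lceil\frac t{d-1}\Big\rceil,\qquad \nu=\frac12\log(1+kh^2),\qquad \varepsilon=\sqrt{\nu/k}.$$
Since $t/d\le k\le4t/d$,
$$t\varepsilon^2\ge\frac d8\log(1+b^2t/d^2).\tag{D.1}$$
Let $W=(\theta_1,\dots,\theta_{d-1},h)$, where the $\theta_i$ are independent and uniform on $[-h,h]$. Then $\|W\|_2\le b$.

For $r\in[k]$, let $\tau_r=(\varepsilon/h)(1+\varepsilon^2)^{(r-1)/2}$. Using $\nu\le\sinh\nu$ and summing a geometric series, we get
$$\tau_r^2\le\frac{\nu e^\nu}{kh^2}\le\frac{e^{2\nu}-1}{2kh^2}=\frac12,\qquad \sum_{q<r}\tau_q^2\le\frac{\tau_r^2}{\varepsilon^2},\qquad \frac1h\le\frac{\tau_r}{\varepsilon}.\tag{D.2}$$

**The design.** We visit the coordinates $1,\dots,d-1$ cyclically. At the $r$-th visit to coordinate $i$, we play
$$x_s=\tau_r\Big(\mathbf e_i-\frac{v_{ir}}h\mathbf e_d\Big),\qquad\text{so that}\qquad x_s^\top W=\tau_r(\theta_i-v_{ir}).$$
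Here $v_{ir}$ is the solution $v\in[-h,h]$ of
$$\mathbb E\big[\mu(\tau_r(\theta_i-v))\mid y_1,\dots,y_{s-1}\big]=\tfrac12,$$
where the expectation is taken in the model $w^\star=W$. The left side is continuous and strictly decreasing in $v$. It is at least $\frac12$ at $-h$ and at most $\frac12$ at $h$. So the solution exists, is unique, and depends only on past choices. By (D.2), $\|x_s\|_2\le1$.

After averaging over $W$, the labels are independent fair coins. The same is true under $w^\star=0$. The joint law of the data and the output $(\hat w,H)$ is therefore identical in the two models.

**Most utilities are bounded away from zero.** Let $\pi$ be the posterior density of $\theta_i$ just before the $r$-th visit to coordinate $i$. Let $y_{iq}$ be the label at the $q$-th visit. The likelihood factorizes over coordinates, so on $[-h,h]$,
$$(\log\pi)'(\theta)=\sum_{q<r}\tau_q\big(y_{iq}-\mu(\tau_q(\theta-v_{iq}))\big).$$
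Conditionally on $W$, the summands at $\theta=\theta_i$ are martingale differences with variances at most $\tau_q^2/4$. By (D.2),
$$\mathbb E\int_{-h}^h|\pi'|=\mathbb E\big|(\log\pi)'(\theta_i)\big|\le\frac{\tau_r}{2\varepsilon}.$$
Since $\sup\pi\le\frac1{2h}+\int_{-h}^h|\pi'|$, we get $\mathbb E\sup\pi\le\tau_r/\varepsilon$. Hence
$$\Pr\big(|x_s^\top W|\le\varepsilon/64\big)\le\frac{2\varepsilon}{64\tau_r}\,\mathbb E\sup\pi\le\frac1{32}.$$
By Markov's inequality, with probability at least $3/4$, fewer than $t/8$ rounds satisfy $|x_s^\top W|\le\varepsilon/64$.

**Conclusion.** Consider four events in the model $w^\star=W$:

1. Fewer than $t/8$ rounds have $|x_s^\top W|\le\varepsilon/64$.
2. $\|\hat w-W\|_H\le\beta$.
3. $\|\hat w\|_H\le\beta$.
4. $H\succeq\frac14\sum_{s\in J}x_sx_s^\top-mI$ for some $J$ with $|J|\ge t/4$.

They fail with probability at most $1/4$, $1/8$, $1/8$ and $1/4$, respectively. For the last two, we use properties (i) and (ii) at $w^\star=0$ together with the equality of laws. All four therefore hold simultaneously with positive probability. In that case, at least $t/8$ rounds of $J$ have $|x_s^\top W|>\varepsilon/64$, so
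$$4\beta^2\ge\|W\|_H^2\ge\frac14\cdot\frac t8\cdot\frac{\varepsilon^2}{64^2}-mb^2.$$
Combining this with (D.1) proves part (a). ∎

### D.2. Proof of Part (b)

Play $x_s=\mathbf e_1$ for $s\le n$, and $x_s=0$ afterwards. The event $y_1=\dots=y_n=1$ has probability at least $2^{-n}\ge4\delta$ under both $w^\star=0$ and $w^\star=B\mathbf e_1$.

Conditionally on this event, the output has the same law under the two parameters, and each of the two guarantees fails with probability at most $1/4$. Some output therefore satisfies both. For this output, the guarantee at $w^\star=0$ gives $H\succeq\frac n8\mathbf e_1\mathbf e_1^\top$. Hence
$$4\beta^2\ge\|B\mathbf e_1\|_H^2\ge B^2n/8.\qquad∎$$

### D.3. Algorithm 1 Satisfies the Hypotheses of Part (a)

Take $\delta=1/24$ and $t\ge8n_0$, and output $(w_{t+1},H_{t+1})$. Property (i) holds with $\beta=\beta_{t+1}$ by Theorem 4.2.

Under $w^\star=0$, the choice $c_s$ is a fair coin given $\mathcal F_s$ and $j_s$. The number of rounds with $c_s\ne j_s$ is therefore $\mathrm{Binomial}(t,\frac12)$. By Chebyshev's inequality, it is at least $3t/8$ with probability at least $1-16/t\ge3/4$.

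At most $n_0\le t/8$ of these rounds are pilot rounds. Each of the others adds $\phi_s\phi_s^\top=x_sx_s^\top\succeq\nabla^2\ell_s(0)$ to $H_{t+1}$. This proves property (ii) with $m=0$. ∎
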